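\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\textbf{Block RIP and non-convex recovery from exactly $2sd$ measurements at fixed block length}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Uniform recovery of block $s$-sparse signals with $M$ blocks of length $d$ needs at least $2sd$ linear measurements. We study what can be achieved with exactly this number. Fix $s$ and $d$ and let $M\to\infty$. For every real matrix, the restricted condition number of order $2s$ is at least a constant times $M^{1/d}$. Using division algebras, we construct matrices for which it is $O((M^{2s-1}\log M)^{1/d})$. For a Gaussian matrix with $d\geq2$ it is at least $M^{2s}/\log M$ with high probability. With our matrices, global mixed $l_2/l_p$ minimization is stable for $p\leq(1-o(1))d/(4s\log M)$. For $s\geq2$, a known lower bound shows that this range is optimal up to a factor $O(s)$. Gaussian matrices with $d\geq 2$ already fail at $p=\log(2d)/(s\log M)$, and the order $2s$ condition of Huang, Liu, Hou and Wang holds for no matrix with $2sd$ rows unless $p=O(M^{-2/d})$. Thus the dependence on $d$ of the best exponent of $M$, and for $s\geq 2$ of the best $p$, is determined up to a factor of order $s$.

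{\bf Keywords.}~~Compressed sensing; block restricted isometry property; mixed $l_2/l_p$ minimization; minimal number of measurements; division algebra.
\end{quote}

\section{Introduction}\label{sec.1}

In many sensing problems the nonzero entries of a signal occupy a few groups from a known partition. One observes
\[
y=\Phi x+e,
\]
where $\Phi\in\R^{n\times N}$ is the measurement matrix and $e$ is noise. We assume throughout that $N=Md$ and that $x$ consists of $M$ blocks $x[1],\dots,x[M]\in\R^d$. The signal is block $s$-sparse if at most $s$ blocks are nonzero. For $0<p\leq1$, mixed $l_2/l_p$ minimization returns a global minimizer
\begin{equation}\label{eq.prog}
\hat x\in\arg\min_{\tilde x\in\R^N}\|\tilde x\|_{2,p}^p\quad\mbox{s.t.}\quad\|y-\Phi\tilde x\|_2\leq\varepsilon,
\end{equation}
where $\|x\|^p_{2,p}=\sum_i\|x[i]\|_2^p$. Its analysis usually rests on the following notion.

\begin{definition}[Block RIP \cite{EM}]
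The constant $\delta_k$ of $\Phi$ is the least $\delta\geq0$ such that $(1-\delta)\|x\|_2^2\leq\|\Phi x\|_2^2\leq(1+\delta)\|x\|_2^2$ for all block $k$-sparse $x$.
\end{definition}

Building on \cite{ZL,CW}, Huang, Liu, Hou and Wang \cite{HLHW} showed that (\ref{eq.prog}) is stable if $\delta_{ts}<\phi(t,p)$ for some $1<t\leq2$. At the highest order $t=2$ their condition reads
\begin{equation}\label{eq.cond}
\delta_{2s}<\phi(2,p)=\frac{\mu}{2-p-\mu},\qquad\mbox{where }\mu>0,\quad\frac p2\mu^{2/p}+\mu=\frac{2-p}{2}.
\end{equation}
They also estimated the probability that a random matrix satisfies their condition. That estimate is informative once $n$ is a large multiple of $sd+s\log(M/s)$. An analysis based on the restricted $p$-isometry property lets the coefficient of the logarithmic term tend to zero with $p$ \cite{CS,WWX}, but keeps a large multiple of $sd$.

The limit of any improvement is $n=2sd$. With fewer rows and $M\geq2s$, two block $s$-sparse signals have the same measurements. Since $\phi(2,p)\to1$ as $p\to0$, a suitable multiple of a generic matrix with $2sd$ rows does satisfy (\ref{eq.cond}) for very small $p$; see also \cite{FL,Sun}. The question is what this costs. How small must $p$ be, and how large must the error constants be?

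Write $\Phi_S$ for the submatrix formed by the blocks with indices in $S$, and put
\[
\kappa(\Phi)=\frac{\max_{|S|=2s}\sigma_{\max}(\Phi_S)}{\min_{|S|=2s}\sigma_{\min}(\Phi_S)}.
\]
Then $\kappa^2\leq(1+\delta_{2s})/(1-\delta_{2s})$ whenever $\delta_{2s}<1$, with equality for a suitable multiple of $\Phi$. When $n=2sd$ the matrices $\Phi_S$ are square. Singular real matrices form a hypersurface whatever the value of $d$, so a Gaussian matrix gains nothing from longer blocks: its $\kappa$ grows at least like $M^{2s-o(1)}$. Singular complex and quaternionic matrices have real codimension $2$ and $4$, which helps for $d=2$ and $d=4$. But there are no larger finite-dimensional associative real division algebras.

More is known for $s=1$. Radon--Hurwitz theory gives optimal configurations of $O(\log d)$ subspaces of dimension $d$ in $\R^{2d}$ \cite{FGI}. Space-time codes from cyclic division algebras \cite{SRS,EKPKL,TV} give large families of matrices whose pairwise differences are quantitatively invertible. Those codes are the closest precursor of our construction, but they control pairs only. For larger sets of blocks, Iverson and Miller \cite{IM} compute block RIP constants exactly for symmetric ensembles with very long blocks and $n/N\to1$. The dual problem arises in coded computing, where the rotation-matrix codes of \cite{RT} have $d=2$ and an exponent of $M$ that is linear in the number of erasures. For $s\geq2$ and $n=2sd$, we know of no earlier bound $\kappa\leq M^{\gamma+o(1)}$ at fixed $d$ in which $\gamma\to0$ as $d$ grows.

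In this paper we obtain $\gamma=(2s-1)/d$ for every $s$ and $d$, and we note that $\gamma\geq1/d$ for every matrix. We take a random matrix over a lattice of $d\times d$ real matrices whose nonzero elements are all invertible. Its nonsingular square submatrices obey the Gaussian small ball estimate at every scale, and their determinants are at least one in absolute value. Together these two facts give recovery by (\ref{eq.prog}) for $p$ of order $d/(s\log M)$. Gaussian matrices do not get beyond $\log(2d)/(s\log M)$.

Two further ideas come from earlier work. Bounding a determinant from below by integrality goes back to Erd\H{o}s's construction for Heilbronn's problem \cite{Roth}; see also \cite{BHPT}. Our count of singular matrices adapts the method of Katznelson \cite{Kat}, who treated integer matrices.

Section \ref{sec.2} contains notation and lemmas. Section \ref{sec.3} states the main results, Section \ref{sec.4} compares them numerically, and Section \ref{sec.5} proves them. Section \ref{sec.6} concludes.

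\section{Preliminaries}\label{sec.2}

We put $k=2s$. The vector $x_{\max(j)}$ keeps the $j$ blocks of $x$ with the largest $l_2$ norms, and $x_{-\max(j)}=x-x_{\max(j)}$. The spectral norm of $\Phi$ is $\sigma(\Phi)$, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural. From here on, $O(\cdot)$ hides only absolute constants. An event holds with high probability if its probability tends to one.

The first lemma is the classical construction of a cyclic algebra, with control of its size.

\begin{lemma}\label{lem.order}
For every $d\geq1$ there is a subring $\cO\subset\R^{d\times d}$ containing $I$ such that $\cO$ is a lattice of rank $d^2$ and $D=\Q\cO$ is a division ring. It has a $\Z$-basis $b_1,\dots,b_{d^2}$ with $\|b_j\|_F\leq L$, where $1\leq L\leq(2d)^{O(1)}$.
\end{lemma}

\begin{proof}
For $d=1$ take $\Z$. Let $d\geq2$. By Linnik's theorem \cite[Chapter 18]{IK} there is a prime $\ell\equiv1\pmod{2d}$ with $\ell\leq(2d)^{O(1)}$. Let $F$ be the subfield of degree $d$ of the $\ell$th cyclotomic field. It is cyclic over $\Q$, with a generating automorphism $\varsigma$, and it is totally real because $(\ell-1)/d$ is even. The Gaussian periods form a basis of its ring of integers $\Z_F$, and all their conjugates have absolute value at most $\ell$. Let $g\in\{2,\dots,\ell-1\}$ be a primitive root modulo $\ell$, and define
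\[
D=\bigoplus_{j=0}^{d-1}u^jF,\qquad \cO=\bigoplus_{j=0}^{d-1}u^j\Z_F,\qquad u^d=g,\quad zu=u\varsigma(z)\quad(z\in F).
\]
Wedderburn's criterion \cite[Section 14]{Lam} says that $D$ is a division ring if none of $g,\dots,g^{d-1}$ is a norm from $F$. Suppose that $g^j$ is the norm of $z$. The prime $\ell$ is totally ramified in $F$. Hence $z$ is a unit at the unique prime above $\ell$, and all conjugates of $z$ have the same residue in $\mathbb{F}_\ell$. So $g^j$ is a $d$th power modulo $\ell$, which forces $d\mid j$. The criterion therefore applies.

Represent $z\in F$ by the diagonal matrix of its conjugates, and $u$ by $g^{1/d}$ times the appropriate cyclic permutation matrix. The elements of $F$ span all real diagonal matrices, so $D$ spans $\R^{d\times d}$. Thus the $d^2$ products of a power $u^j$, $0\leq j<d$, with a Gaussian period are linearly independent over $\R$. Their Frobenius norms are at most $\sqrt d\,\ell^2$.
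\end{proof}

We regard an $r\times r$ matrix $A$ over $\cO$ as a real $rd\times rd$ matrix, and $\det A$ is its real determinant. Left multiplication by $A$ on $\R^{rd\times d}$ preserves the lattice $\cO^{r\times1}$. This map has determinant $(\det A)^d$ and trace $d\tr A$, so both numbers are integers. In particular, traces of elements of $D$ are rational, and
\begin{equation}\label{eq.det}
\det A\neq0\quad\Longrightarrow\quad|\det A|\geq1 .
\end{equation}
Moreover, $\det A=0$ exactly when $A\xi=0$ for some nonzero $\xi\in D^{r\times1}$. Since $D$ is a division ring, this means that the $r$ rows of $A$ are left linearly dependent over $D$. Taking $r=1$, we get $\|a\|_F\geq1$ for all nonzero $a\in\cO$.

\begin{lemma}\label{lem.lattice}
Let $\Lambda$ be a lattice of full rank in an $m$-dimensional Euclidean space. If a symmetric convex body $\cK$ contains $m$ linearly independent points of $\Lambda$, then $|\cK\cap\Lambda|\leq(1+m/2)^m\operatorname{vol}(\cK)/\det\Lambda$.
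\end{lemma}

\begin{proof}
The centered parallelepiped spanned by these points lies in $(m/2)\cK$ and contains a fundamental domain of $\Lambda$. The translates of this domain by the points of $\cK\cap\Lambda$ are disjoint and lie in $(1+m/2)\cK$.
\end{proof}

For a positive integer $Q$, put
\[
\cA_Q=\Big\{\sum_{j}n_jb_j:\ n_j\in\{0,\dots,Q-1\}\Big\},\qquad R=kd^2LQ .
\]
Then $|\cA_Q|=Q^{d^2}$, and every $k\times k$ matrix over $\cA_Q$ has Frobenius norm at most $R$. The next lemma is our main tool. Note that part (ii) puts no lower bound on $\eta$.

\begin{lemma}\label{lem.random}
Let $A$ be a $k\times k$ matrix whose entries are independent and uniform on $\cA_Q$.
\begin{enumerate}
\item[(i)] If $\det A\neq0$, then $\sigma_{\min}(A/R)\geq R^{-kd}$.
\item[(ii)] For every $x\in\R^{kd}$ with $\|x\|_2\geq1$ and every $\eta>0$,
\[
\PP\big(\det A\neq0,\ \|Ax\|_2\leq\eta R\big)\leq(kd)^{O(k^2d^2)}\eta^{kd}.
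\]
\item[(iii)] $\PP(\det A=0)\leq(kd)^{O(k^2d^2)}\,Q^{-kd^2}\log(2Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (\ref{eq.det}), $1\leq|\det A|\leq\sigma_{\min}(A)R^{kd-1}$.

For the other parts, consider the lattice of rows $\Lambda=\cO^{1\times k}\subset\R^{d\times kd}$, which has rank $m=kd^2$. Its nonzero points have norm at least one. Hence the cubes of side $m^{-1/2}$ centered at its points have disjoint interiors, and $\det\Lambda\geq m^{-m/2}$. If $r_1,\dots,r_j\in\Lambda$ are left independent over $D$, then the $jd^2$ lattice points $b_ir_l$ are independent over $\Q$, and hence over $\R$.

(ii) We may assume that $\|x\|_2=1$. Put
\[
\cK=\{r\in\R^{d\times kd}:\ \|r\|_F\leq R,\ \|rx\|_2\leq\eta R\}.
\]
Rotating $x$ to a coordinate vector shows that $\operatorname{vol}(\cK)\leq(2R)^m\eta^d$. On the event in question, the rows $r_1,\dots,r_k$ of $A$ lie in $\cK$ and are left independent over $D$. So, unless the event is empty, $L\cK$ contains the $m$ independent lattice points $b_ir_l$. Lemma \ref{lem.lattice} then gives
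\[
|\cK\cap\Lambda|\leq|L\cK\cap\Lambda|\leq(kd)^{O(kd^2)}Q^{kd^2}\eta^d .
\]
At most $|\cK\cap\Lambda|^k$ of the $Q^{k^2d^2}$ possible matrices belong to the event, which proves (ii).

(iii) Let $\mathcal H$ be the set of left $D$-subspaces of $D^{1\times k}$ of dimension $k-1$ that are spanned by points of $\Lambda$ of norm at most $R$. For $H\in\mathcal H$, put $\Lambda_H=\Lambda\cap H$, and let $n_H$ be the number of its points of norm at most $R$. The rows of a singular $A$ lie in some $H\in\mathcal H$, because their span can be enlarged by rows of the identity matrix. Thus there are at most $\sum_Hn_H^k$ singular matrices. Applying Lemma \ref{lem.lattice} to the ball of radius $LR$ in the real span of $H$, we get
\begin{equation}\label{eq.nH}
n_H\leq(kd)^{O(kd^2)}Q^{(k-1)d^2}/\det\Lambda_H .
\end{equation}

Let $\Lambda^*\subset\R^{kd\times d}$ be the dual lattice for the pairing $\tr(r\xi)$. Since traces are rational on $D$, we have $\Lambda^*\subset D^{k\times1}$. The sublattice $\Lambda_H$ is primitive. Therefore the points of $\Lambda^*$ that annihilate it form a lattice of rank $d^2$ and determinant $\det\Lambda_H/\det\Lambda$ \cite[Chapter 1]{Mar}. By Minkowski's theorem this lattice contains a point $\xi_H\neq0$ with
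\[
\|\xi_H\|_F\leq d\,(\det\Lambda_H/\det\Lambda)^{1/d^2}.
\]
Combining this with (\ref{eq.nH}) and the lower bound on $\det\Lambda$ yields
\begin{equation}\label{eq.nH2}
1\leq n_H\leq(kd)^{O(kd^2)}Q^{(k-1)d^2}\|\xi_H\|_F^{-d^2}.
\end{equation}

For $r\in H$ and $c\in D$ we have $\tr(cr\xi_H)=0$, and so $r\xi_H=0$. As $D$ is a division ring, $\{r\in D^{1\times k}:r\xi_H=0\}$ has dimension $k-1$, so it equals $H$. Hence $\xi_H$ determines $H$.

A nonzero point of $\Lambda^*$ pairs with some basis vector of $\Lambda$ to give a nonzero integer, so its norm is at least $1/L$. Consequently $\Lambda^*$ has at most $(3Lt)^{kd^2}$ points of norm at most $t$, for every $t\geq1/L$. By (\ref{eq.nH2}), the subspaces with $t\leq\|\xi_H\|_F<2t$ contribute at most
\[
(6Lt)^{kd^2}\Big((kd)^{O(kd^2)}Q^{(k-1)d^2}t^{-d^2}\Big)^k=(kd)^{O(k^2d^2)}Q^{k(k-1)d^2}
\]
to $\sum_Hn_H^k$. Also by (\ref{eq.nH2}), $1/L\leq\|\xi_H\|_F\leq(kd)^{O(k)}Q^{k-1}$, so only $O(k\log(kdQ))$ dyadic values of $t$ occur. Summing over them and dividing by $Q^{k^2d^2}$ proves (iii).
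\end{proof}

The following lemma will show that Gaussian matrices behave differently.

\begin{lemma}\label{lem.gauss}
Fix $r\geq1$, $n\geq1$ and $d\geq2$, and let $m\to\infty$ and $\omega=\omega(m)\to\infty$.
\begin{enumerate}
\item[(i)] Let $g_{l,i}\in\R^n$ $(l\leq r$, $i\leq m)$ be independent standard Gaussian vectors. With high probability, $\|g_{1,i_1}+\dots+g_{r,i_r}\|_2\leq\omega m^{-r/n}$ for some $(i_1,\dots,i_r)$.
\item[(ii)] Let $G_{l,i}\in\R^{rd\times d}$ $(l\leq r$, $i\leq m)$ be independent standard Gaussian matrices. With high probability, $\sigma_{\min}([G_{1,i_1},\dots,G_{r,i_r}])\leq\omega m^{-r}$ for some $(i_1,\dots,i_r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Denote the bound in question by $\epsilon$. Decreasing $\omega$, we may assume that $\epsilon\leq1$. Constants in this proof may depend on $r,n,d$. We shall define events $E_{\mathbf i}$, $\mathbf i\in\{1,\dots,m\}^r$, with a common probability $\pi$ and the following properties:
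\begin{itemize}
\item $m^r\pi\to\infty$;
\item $E_{\mathbf i}$ and $E_{\mathbf j}$ are independent if $\mathbf i$ and $\mathbf j$ differ in every coordinate;
\item $\PP(E_{\mathbf i}\cap E_{\mathbf j})\leq C\pi^2$ whenever $\mathbf i\neq\mathbf j$.
\end{itemize}
The number of events that occur then has mean $m^r\pi$ and variance at most $m^r\pi+Crm^{2r-1}\pi^2$. By Chebyshev's inequality it is positive with high probability. In both cases the second property will be clear.

(i) Let $E_{\mathbf i}$ be the stated inequality, so that $\pi\asymp\epsilon^n$. Two different sums form a nondegenerate Gaussian vector in $\R^{2n}$ with bounded density. This gives the third property.

(ii) Let $g$ be the first column of $G_{r,i_r}$. Let $E_{\mathbf i}$ be the event that $g$ is within distance $\epsilon$ of the span of the other $rd-1$ columns. This event implies the stated inequality. Given the other columns, the distance is distributed as $|\mathcal N(0,1)|$, so $\pi\asymp\epsilon$. If $i_r\neq j_r$, then conditioning on everything except the two distinguished columns shows that $E_{\mathbf i}$ and $E_{\mathbf j}$ are independent.

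Suppose that $i_r=j_r$ and that the tuples differ in $w\geq1$ coordinates. Condition on the common columns. Let $V$ be the orthogonal complement of the common columns other than $g$, so that $\dim V=wd+1\geq3$. The unit normals to the two spans, taken with random signs, are independent and uniform on the unit sphere of $V$. Each event therefore has conditional probability at most $C\epsilon/\|P_Vg\|_2$, where $P_V$ is the orthogonal projection onto $V$, and the two events are conditionally independent. Since $\mathbb E\|P_Vg\|_2^{-2}\leq1$, the third property follows.
\end{proof}

Finally, we quote a lower bound of Foucart, Pajor, Rauhut and Ullrich.

\begin{lemma}[Lemma 2.4 in \cite{FPRU}]\label{lem.FPRU}
Let $0<p\leq1$, $n<M$ and $1\leq j<M/2$, and let $B\in\R^{n\times M}$. If every $2j$-sparse $x$ minimizes $\|z\|_p$ subject to $Bz=Bx$, then $n\geq pj\log(M/(4j))/\log9$.
\end{lemma}

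\section{Main Results}\label{sec.3}

We begin with the construction. Its error bound has the same form as that of Theorem 3.1 in \cite{HLHW}.

\begin{theorem}\label{the.1}
There is an absolute constant $C$ with the following property. Let $s,d\geq1$ and $M>2s$, and put
\[
K=(2sd)^{Cs^2d}\big(M^{2s-1}\log M\big)^{1/d}.
\]
Then there is a matrix $\Phi\in\R^{2sd\times Md}$ for which both of the following hold.
\begin{enumerate}
\item[(a)] Every block $2s$-sparse $x$ satisfies $K^{-1}\|x\|_2\leq\|\Phi x\|_2\leq\|x\|_2$. In particular, $\kappa(\Phi)\leq K$.
\item[(b)] Suppose that
\begin{equation}\label{eq.p}
\frac1p\geq\frac{4s}{d}\log M+Cs^2d\log(2sd).
\end{equation}
Let $x\in\R^{Md}$ and $y=\Phi x+e$, where $\|e\|_2\leq\rho$ and $\rho+\sigma(\Phi)\|x_{-\max(s)}\|_2\leq\varepsilon$. Then every solution of (\ref{eq.prog}) satisfies
\begin{equation}\label{eq.err}
\|\hat x-x\|_2\leq K(\varepsilon+\rho)+(K\sigma(\Phi)+1)\|x_{-\max(s)}\|_2 .
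\end{equation}
In particular, every block $s$-sparse signal is recovered exactly when $\varepsilon=\rho=0$.
\end{enumerate}
\end{theorem}

The next theorem limits any further improvement. Part (a) is a sphere-packing bound, and part (c) is a direct consequence of Lemma \ref{lem.FPRU}.

\begin{theorem}\label{the.2}
Let $M>2s$, $n\geq2sd$ and $\Phi\in\R^{n\times Md}$.
\begin{enumerate}
\item[(a)] We have $\kappa(\Phi)\geq\frac13(M-2s+2)^{1/(n-(2s-1)d)}$. For $n=2sd$ the exponent is $1/d$.
\item[(b)] Suppose that $\|\Phi x\|_2\leq\|x\|_2$ for all block $2s$-sparse $x$. If some decoder, given $y$ and $\rho$, has error at most $2C_1\rho$ for all block $s$-sparse signals and all $\|e\|_2\leq\rho$, then $C_1\geq\kappa(\Phi)/2$.
\item[(c)] Suppose that $s\geq2$ and $n=2sd<M$. If (\ref{eq.prog}) with $\varepsilon=0$ recovers every block $s$-sparse signal from exact data, then $p\log(M/(2s))\leq14d$.
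\end{enumerate}
\end{theorem}

\begin{remark}
Fix $s$ and let $M\to\infty$. The least value $\kappa^*$ of $\kappa$ among matrices with $2sd$ rows satisfies
\[
\log\kappa^*\asymp_s\frac{\log M}{d},\qquad\mbox{uniformly for }1\leq d\leq\sqrt{\log M/\log\log M}.
\]
In the same range, and for $s\geq2$, the supremum of the exponents $p$ for which some such matrix gives exact recovery is $\asymp_sd/\log M$.
\end{remark}

Gaussian matrices fall short on both counts.

\begin{theorem}\label{the.3}
Fix $s\geq1$ and $d\geq2$, and let $\Phi\in\R^{2sd\times Md}$ have independent centered Gaussian entries with a common positive variance. As $M\to\infty$, the following hold with high probability.
\begin{enumerate}
\item[(a)] $\kappa(\Phi)\geq M^{2s}/\log M$.
\item[(b)] There is a block $s$-sparse $x$ that is not a solution of (\ref{eq.prog}), with $y=\Phi x$ and $\varepsilon=0$, for any $p$ in the range $\log(2d)/(s\log M)\leq p\leq1$.
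\end{enumerate}
\end{theorem}

We can now say how far the order $2s$ condition of \cite{HLHW} is from the truth at the minimal number of measurements.

\begin{corollary}\label{cor.1}
Let $n=2sd$ and $M>2s$. If a matrix satisfies (\ref{eq.cond}), then
\[
M\leq2s-2+(108/p)^{d/2}.
\]
Conversely, a multiple of the matrix in Theorem \ref{the.1} satisfies (\ref{eq.cond}) whenever $p\leq K^{-2}$.
\end{corollary}

\begin{remark}
Fix $s$ and $d$ and let $p\to0$. The largest number of blocks that (\ref{eq.cond}) can accommodate with $2sd$ rows lies between $p^{-d/(4s-2)+o(1)}$ and $p^{-d/2+o(1)}$. By Theorem \ref{the.1}(b), recovery is in fact possible with $\exp((1-o(1))d/(4sp))$ blocks.
\end{remark}

\begin{remark}
For any $n\geq2sd$ one can apply Theorem \ref{the.1} with block length $\lfloor n/(2s)\rfloor$, keep $d$ columns of each block and append zero rows. However, the advantage over Gaussian matrices is confined to nearly minimal $n$. For fixed $n,s,d$, the tail estimates of \cite{CD} and a union bound give $\kappa\leq M^{2s/(n-2sd+1)+o(1)}$ for a Gaussian matrix, with high probability.
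\end{remark}

\begin{remark}\label{rem.one}
For $s=1$ and all fixed $n\geq2d$, the lower bound of Theorem \ref{the.2}(a) is attained up to a factor depending only on $n$. This is essentially the space-time code construction \cite{EKPKL,TV}, and we include the short argument.

Put $m=n-d$ and use Lemma \ref{lem.order} in dimension $m$. Let $Q=\lceil M^{1/m^2}\rceil$ and $R'=m^2LQ$, and choose distinct $a_1,\dots,a_M\in\cA_Q$. Let $B_i$ consist of the first $d$ columns of $a_i/R'$. Then $\sigma(B_i)\leq1$, and $\sigma_{\min}(B_i-B_j)\geq R'^{-m}$ for $i\neq j$ by (\ref{eq.det}). Take $\binom{I_d}{B_i}$ as the $i$th block of $\Phi$. If $y_1=u+v$ and $y_2=B_iu+B_jv$, then $y_2-B_jy_1=(B_i-B_j)u$, and symmetrically for $v$. Hence $\kappa(\Phi)\leq4R'^m\leq(2m)^{O(m)}M^{1/m}$.
\end{remark}

\section{Numerical comparison}\label{sec.4}

Table \ref{tab.1} evaluates the leading terms of our bounds for $s=2$ and $n=4d$. These are values of the formulas, not simulations. The factor $(2sd)^{Cs^2d}$ is large, so the table describes the limit $M\to\infty$ rather than practical sizes. For every $s$, the range of $p$ in Theorem \ref{the.1}(b) extends past the Gaussian failure point once $d\geq14$ and $M$ is large.

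\begin{table}[h]
\centering\small
\begin{tabular}{r|ccc|ccc}
 & \multicolumn{3}{c|}{$\log\kappa/\log M$} & \multicolumn{3}{c}{$p\log M$}\\
$d$ & every matrix, & Thm.~\ref{the.1}, & Gaussian, & Gaussian & Thm.~\ref{the.1} & every matrix\\
 & at least & at most & at least & fails from & works below & fails above\\ \hline
4 & 0.2500 & 0.7500 & 4 & 1.04 & 0.5 & 56\\
16 & 0.0625 & 0.1875 & 4 & 1.73 & 2 & 224\\
64 & 0.0156 & 0.0469 & 4 & 2.43 & 8 & 896\\
256 & 0.0039 & 0.0117 & 4 & 3.12 & 32 & 3584
\end{tabular}
\caption{Limiting bounds for $s=2$ with exactly $2sd$ measurements.}\label{tab.1}
\end{table}

\section{The proofs of Main Results}\label{sec.5}

\noindent\textbf{Proof of Theorem \ref{the.1}.}
Recall that $k=2s$, and note that $\log M\geq1$. For large absolute constants $c_0$ and $c_1$, chosen in this order, put
\begin{gather*}
Q=\Big\lceil(kd)^{c_0k}\big(M^{k-1}\log M\big)^{1/(kd^2)}\Big\rceil,\\
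\alpha=R^{-kd},\qquad\beta=(kd)^{-c_1k^2d}M^{-k/d}.
\end{gather*}
Let $A$ be as in Lemma \ref{lem.random}. We have $\log(2Q)=O(c_0k\log(kd))\log M$. So part (iii) of that lemma gives, for large enough $c_0$,
\begin{equation}\label{eq.sing}
\PP(\det A=0)\leq\tfrac14(2M)^{1-k}.
\end{equation}
With $c_0$ now fixed, $R=kd^2LQ$ gives
\begin{equation}\label{eq.alpha}
\alpha^{-1}\leq(kd)^{O(k^2d)}\big(M^{k-1}\log M\big)^{1/d}.
\end{equation}

\emph{Step 1: unbalanced matrices are rare.} Call $x$ normalized if $\max_i\|x[i]\|_2=1$. Call $A$ unbalanced if $\det A\neq0$ and some normalized $x\in\R^{kd}$ satisfies
\[
\prod_{i=1}^k\max\{\|x[i]\|_2,\ \|Ax\|_2/R\}\leq\beta .
\]
For such an $x$ we have $\alpha\leq\|Ax\|_2/R<1$, by Lemma \ref{lem.random}(i) and because $\beta<1$. Round $\|Ax\|_2/R$ up to a power of two $\eta$, and round the $i$th factor up to a power of two $\epsilon_i$. Then
\[
\alpha\leq\eta\leq\epsilon_i\leq1,\qquad\prod_i\epsilon_i\leq2^k\beta .
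\]
There are at most $J^{k+1}$ possible patterns $(\eta,\epsilon_1,\dots,\epsilon_k)$, where $J=1+\log_2(1/\alpha)$.

Fix a pattern, and consider the normalized vectors with $\|x[i]\|_2\leq\epsilon_i$ for all $i$. Choose a maximal $\eta$-separated subset of them in the norm $\max_i\|x[i]\|_2$. By comparison of volumes it has at most $\prod_i(3\epsilon_i/\eta)^d$ points. Since $\sigma(A)\leq R$, a matrix that is unbalanced with this pattern satisfies $\|Ax'\|_2\leq(1+\sqrt k)\eta R$ at one of these points $x'$, and $\|x'\|_2\geq1$. By Lemma \ref{lem.random}(ii), the probability of this is at most
\[
\prod_i(3\epsilon_i/\eta)^d\cdot(kd)^{O(k^2d^2)}\eta^{kd}\leq(kd)^{O(k^2d^2)}\beta^d .
\]
By (\ref{eq.alpha}), $J\leq(kd)^{O(1)}\log M$. Also $(\log M)^{k+1}\leq(k+1)!\,M$. Summing over the patterns, we obtain for large enough $c_1$
\begin{equation}\label{eq.unb}
\PP(A\mbox{ is unbalanced})\leq(kd)^{O(k^2d^2)}M\beta^d\leq\tfrac14(2M)^{1-k}.
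\end{equation}

\emph{Step 2: choice of $\Phi$.} Take a $k\times2M$ matrix whose entries are independent and uniform on $\cA_Q$. Call a set of $k$ columns bad if the corresponding submatrix is singular or unbalanced. By (\ref{eq.sing}) and (\ref{eq.unb}), the expected number of bad sets is at most $\frac12(2M)^k(2M)^{1-k}=M$. Fix an outcome with at most $M$ bad sets. Delete one column from each bad set, keep $M$ of the remaining columns, and divide by $R$.

The result is a real $kd\times Md$ matrix $\Phi$. For every set $S$ of $k$ blocks and every normalized $v$ supported on $S$, it satisfies
\begin{gather}
\alpha\|v\|_2\leq\|\Phi v\|_2\leq\|v\|_2,\label{eq.rip}\\
\prod_{i\in S}\max\{\|v[i]\|_2,\|\Phi v\|_2\}>\beta.\label{eq.bal}
\end{gather}
By (\ref{eq.alpha}), we have $K\geq2\sqrt k/\alpha$ if $C$ is large enough. Together with (\ref{eq.rip}), this proves (a).

\emph{Step 3: a bound on the descent cone.} Since $\log M\leq M$, (\ref{eq.alpha}) shows that
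\[
\log\frac1{\alpha\beta}\leq\frac{2k}{d}\log M+O(k^2d\log(kd)).
\]
Hence, if $C$ is large enough, (\ref{eq.p}) implies $p<1$ and
\begin{equation}\label{eq.small}
k^{k+1}e^{1-1/p}\leq\alpha\beta .
\end{equation}
We claim that
\begin{equation}\label{eq.cone}
\|h_{-\max(s)}\|_{2,p}^p\leq\|h_{\max(s)}\|_{2,p}^p\quad\Longrightarrow\quad\|h\|_2\leq K\|\Phi h\|_2 .
\end{equation}
We may assume that $h$ is normalized, with block norms $1=a_1\geq a_2\geq\dots\geq a_M$. The hypothesis gives $\sum_{i>s}a_i^p\leq s$, and so $\|h\|_2^2\leq\sum_ia_i^p\leq k$. It is therefore enough to prove that $\|\Phi h\|_2>\alpha/2$.

The arithmetic-geometric mean inequality gives $(s+1)(a_{s+1}\cdots a_{k+1})^{p/(s+1)}\leq s$. Hence
\begin{equation}\label{eq.prod}
a_1a_2\cdots a_{k+1}\leq(1+1/s)^{-(s+1)/p}\leq e^{-1/p}.
\end{equation}
Put $v=h_{\max(k)}$ and $\tau=a_{k+1}^{1-p}$. Each block of $\Phi$ has norm at most one, so
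\[
\|\Phi(h-v)\|_2\leq\sum_{i>k}a_i\leq\tau\sum_{i>k}a_i^p\leq s\tau .
\]
Suppose that $\|\Phi h\|_2\leq\alpha/2$. By (\ref{eq.rip}), $\alpha\leq\|\Phi v\|_2\leq\alpha/2+s\tau$. This gives $\alpha\leq k\tau$ and $\|\Phi v\|_2\leq k\tau$. For $i\leq k$ we have $\max\{a_i,k\tau\}\leq ka_i^{1-p}$. Thus (\ref{eq.bal}) and (\ref{eq.prod}) yield
\[
\alpha\beta<k\tau\prod_{i=1}^kka_i^{1-p}=k^{k+1}(a_1\cdots a_{k+1})^{1-p}\leq k^{k+1}e^{1-1/p},
\]
contrary to (\ref{eq.small}). This proves (\ref{eq.cone}).

\emph{Step 4: the error bound.} We argue as in \cite{HLHW}. The assumption on $\varepsilon$ makes $x_{\max(s)}$ feasible for (\ref{eq.prog}). Let $T$ be its block support and put $h=\hat x-x_{\max(s)}$. Minimality of $\hat x$ and the triangle inequality for $\|\cdot\|_{2,p}^p$ give $\|h_{T^c}\|_{2,p}^p\leq\|h_T\|_{2,p}^p$. So $h$ satisfies the hypothesis of (\ref{eq.cone}). Moreover,
\[
\|\Phi h\|_2\leq\varepsilon+\rho+\sigma(\Phi)\|x_{-\max(s)}\|_2 .
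\]
Since $\|\hat x-x\|_2\leq\|h\|_2+\|x_{-\max(s)}\|_2$, the bound (\ref{eq.err}) follows. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{the.2}.}
(a) Assume that $\kappa=\kappa(\Phi)$ is finite, and put $m=n-(k-1)d$. Let $V$ be the orthogonal complement of the range of the last $k-2$ blocks, so that $\dim V=m+d$. If $x$ is supported on two of the other blocks, then $\|P_V\Phi x\|_2$ is the minimum of $\|\Phi(x+z)\|_2$ over all $z$ supported on the last $k-2$ blocks. Hence $\|P_V\Phi x\|_2/\|x\|_2$ lies between the denominator and the numerator of $\kappa$.

Let $E_1,\dots,E_{M-k+2}\subset V$ be the projected ranges of the other blocks. Each has dimension $d$. Take unit vectors $u=P_V\Phi x\in E_i$ and $v=P_V\Phi x'\in E_j$, where $x$ and $x'$ are supported on blocks $i\neq j$. Since $\|x-x'\|_2=\|x+x'\|_2$, we get $\|u-v\|_2\geq\|u+v\|_2/\kappa$. So the angle between $u$ and $v$ is at least $2\psi$, where $\tan\psi=1/\kappa$. The cones of vectors that make an angle less than $\psi$ with $E_i$ are therefore disjoint.

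Split a standard Gaussian vector in $V$ into $g\in E_i$ and $g'\perp E_i$, and let $g_1$ be one coordinate of $g$. The Gaussian measure of the $i$th cone is at least $\PP(\|g'\|_2<|g_1|\tan\psi)$. This is the normalized area of two caps of angular radius $\psi$ on the unit sphere of $\R^{m+1}$. Let $\omega_m$ be the volume of the unit ball of $\R^m$. Projecting each cap onto its base shows that this area is at least
\[
\frac{2\omega_m\sin^m\psi}{(m+1)\omega_{m+1}}\geq\frac{\sin^m\psi}{m+1}\geq(3\kappa)^{-m}.
\]
Here we used $\omega_{m+1}\leq2\omega_m$, $m+1\leq2^m$ and $\sin\psi\geq1/(\sqrt2\kappa)$. Hence $M-k+2\leq(3\kappa)^m$.

(b) By the normalization, some block $k$-sparse unit vector $z$ has $\|\Phi z\|_2\leq1/\kappa$. Write $z=x-x'$, with $x$ and $x'$ block $s$-sparse. The data $y=\Phi(x+x')/2$ are consistent with both signals at noise level $\rho=1/(2\kappa)$. So $1\leq4C_1\rho$, as required. If $\kappa=\infty$, then $\rho=0$ and no such decoder exists.

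(c) Let $B$ consist of the first column of each block, and put $j=\lfloor s/2\rfloor\geq s/3$. Restricting (\ref{eq.prog}) to these columns shows that $B$ satisfies the hypothesis of Lemma \ref{lem.FPRU}. Hence $p\log(M/(2s))\leq2sd\log9/j\leq6d\log9\leq14d$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{the.3}.}
We may assume that the variance is one. Divide the blocks into $k$ groups of size $m=\lfloor(M-1)/k\rfloor$, leaving at least one spare block. We use Lemma \ref{lem.gauss} with $\omega=\sqrt{\log M}$. All inequalities below hold with high probability.

(a) By Lemma \ref{lem.gauss}(ii) with $r=k$, some $\Phi_S$ with $|S|=k$ has $\sigma_{\min}(\Phi_S)\leq\omega m^{-k}$. Some column of $\Phi$ has norm at least one. Thus $\kappa(\Phi)\geq m^k/\omega$, which exceeds $M^k/\log M$ for large $M$.

(b) We construct two vectors with the same measurements, in three stages.

First, apply Lemma \ref{lem.gauss}(i), with $r=s$ and $n=2sd$, to the first columns of the blocks in the first $s$ groups. It gives a set $S$ of $s$ blocks whose first columns have a sum $q$ with $\|q\|_2\leq M^{-1/(2d)+o(1)}$. Almost surely the range $V$ of $\Phi_S$ has dimension $sd$. For $i\in S$, let $f_i\in V$ be the row of the pseudoinverse of $\Phi_S$ that belongs to the first entry of block $i$. Then $\langle f_i,q\rangle=1$, so
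\[
\|f_i\|_2\geq M^{1/(2d)-o(1)}.
\]

Next, condition on the first $s$ groups. The components of all the other columns in $V$ and in $V^\perp$ are independent standard Gaussian vectors. Apply Lemma \ref{lem.gauss}(ii), with $r=s$, to the $V^\perp$-components of the remaining $s$ groups. It gives a set $T$ of $s$ blocks such that the almost surely invertible map $B=P_{V^\perp}\Phi_T:\R^{sd}\to V^\perp$ has $\sigma_{\min}(B)\leq M^{-s+o(1)}$. Let $g$ be the first column of the spare block, and put $z=B^{-1}P_{V^\perp}g$. Since $g$ is independent of $B$,
\[
\|z\|_2\geq M^{s-o(1)}.
\]

Finally, $g-\Phi_Tz$ lies in $V$, so it equals $\Phi_Sw$ for some $w$. The set $T$ and the vector $z$ depend only on the $V^\perp$-components. Given these components, $g-\Phi_Tz=P_V(g-\Phi_Tz)$ is a standard Gaussian vector in $V$ multiplied by $(1+\|z\|_2^2)^{1/2}$. The first entry of $w[i]$ is its inner product with $f_i$. Hence
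\[
\|w[i]\|_2\geq M^{1/(2d)-o(1)}\|z\|_2\qquad(i\in S).
\]

Let $x$ equal $w$ on $S$ and vanish elsewhere. Let $x'$ equal $-z$ on $T$, equal one in the first entry of the spare block, and vanish elsewhere. Then $\Phi x=\Phi x'$. Put $\lambda=sp\log M$. The $o(1)$ terms do not depend on $p$, and for $\lambda\geq\log(2d)$ we have
\begin{align*}
\|x\|_{2,p}^p-\|x'\|_{2,p}^p&\geq s\|z\|_2^p\big(M^{p(1/(2d)-o(1))}-1\big)-1\\
&\geq(1-o(1))\frac{\lambda e^{(1-o(1))\lambda}}{2d}-1\geq(1-o(1))\log(2d)-1 .
\end{align*}
This is positive for large $M$, because $d\geq2$. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{cor.1}.}
Put $w=\mu^{2/p}$. The equation in (\ref{eq.cond}) reads $\mu=1-p(1+w)/2$, so $0<w<1$ and
\[
\frac{1+\phi(2,p)}{1-\phi(2,p)}=\frac{2-p}{pw}.
\]
By Bernoulli's inequality, $\mu^{1/p}\geq1-(1+w)/2$. Thus $4w\geq(1-w)^2$, which gives $w\geq3-2\sqrt2$. The displayed ratio therefore lies strictly between $1/p$ and $12/p$.

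If (\ref{eq.cond}) holds, then $\kappa^2<12/p$, and Theorem \ref{the.2}(a) gives $M-2s+2\leq(9\kappa^2)^{d/2}\leq(108/p)^{d/2}$. If $p\leq K^{-2}$, then the matrix of Theorem \ref{the.1} has $\kappa^2\leq1/p$. Its multiple with $(1+\delta_{2s})/(1-\delta_{2s})=\kappa^2$ then satisfies (\ref{eq.cond}). \qed

\section{Conclusion}\label{sec.6}

With exactly $2sd$ measurements and a fixed block length $d$, the best restricted condition number grows like a power of $M$ whose exponent lies between $1/d$ and $(2s-1)/d$. For $s\geq2$, the best value of $p\log M$ for mixed $l_2/l_p$ recovery lies asymptotically between $d/(4s)$ and $14d$. In both problems, matrices over an order in a division algebra attain the right dependence on $d$, and Gaussian matrices do not. At this number of measurements, the order $2s$ condition of \cite{HLHW} allows only polynomially many blocks in $1/p$, while recovery is possible with exponentially many.

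We have not closed the factor of order $s$ between the upper and lower bounds when $s\geq2$. The construction is probabilistic, and it is shown to be of optimal order only for $d$ up to $\sqrt{\log M/\log\log M}$. The recovery statement concerns global minimizers and does not supply an efficient algorithm.

\end{document}
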